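# A short proof of the asymmetric subdifferential sum rule for convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the rule of Correa, Hantoute and López that expresses $\partial(f+g)(x)$ through the approximate subdifferentials of $f$ and the exact subdifferential of $g$. The functions are convex on a separated locally convex space, $g(x)$ is finite, and their lower semicontinuous envelopes satisfy $\overline{f+g}\le \bar f+g$. Moreover, either the epigraph of $g$ generates a closed cone at $(x,g(x))$, or $g$ is relatively continuous on the relative interior of its domain and this relative interior meets the domain of $f$. The proof replaces $g$ by a sublinear minorant and then applies the separation theorem once. It uses no result of subdifferential calculus or conjugate duality.

*MSC:* 26B25, 49J52, 46N10

*Keywords:* Convex functions; Fenchel subdifferential; Sum rule; Separation theorem

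## 1. Introduction

The rule
$$\partial(f+g)=\partial f+\partial g$$
for proper convex functions goes back to Moreau [7] and Rockafellar [8]. On a separated locally convex space $X$, it holds if one function is continuous at a point common to both domains. Hiriart-Urruty and Phelps [6] showed that lower semicontinuous (lsc) proper convex functions need no such condition, provided that both subdifferentials are enlarged:
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial_\varepsilon g(x)\big).\tag{1}$$
See also [4], [5] and [10, Corollary 2.6.7].

Correa, Hantoute and López [1, Theorem 12] found a rule in which only one subdifferential is enlarged:
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial g(x)\big).\tag{2}$$
Here $f,g:X\to\mathbb R\cup\{\pm\infty\}$ are convex, $g(x)$ is finite, and one of the following conditions holds:

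**(i)** the cone $\mathbb R_+(\operatorname{epi}g-(x,g(x)))$ is closed;

**(ii)** $\operatorname{dom}f\cap\operatorname{ri}(\operatorname{dom}g)\neq\emptyset$, and $g|_{\operatorname{aff}(\operatorname{dom}g)}$ is continuous on $\operatorname{ri}(\operatorname{dom}g)$.

In addition, the lsc envelopes must satisfy $\overline{f+g}=\bar f+\bar g$ or $\overline{f+g}=\bar f+g$ (see [1, Remark 1]). Each of these equalities implies
$$\overline{f+g}\le\bar f+g.\tag{3}$$

The purpose of this note is to give a short proof of (2) under (3) and either (i) or (ii). The functions need not be proper or lsc.

The proof in [1] works on the dual side and has three stages. It first establishes (1) under the hypotheses at hand, using the description of $\varepsilon$-directional derivatives as support functions. It then passes to the $\varepsilon$-normal sets of $\operatorname{epi}g$ and removes $\varepsilon$ from them by a case analysis of support functions. Finally it returns from normals to subgradients by means of nets. These stages rest on seven auxiliary results (Lemmas 1, 6, 11 and Propositions 2, 4, 7, 10 there). A related formula for finite sums appears in [3], within a calculus for integral functions. The monograph [2] also treats the subject, but we have not been able to consult it, so our comparison is with [1].

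We modify $g$ before any subgradient is produced. After a normalization, we are given the inequality $\bar f+g\ge0$. Under (i) or (ii), it remains true when $g$ is lowered to an lsc sublinear function $p$. By homogeneity, every $\varepsilon$-subgradient of $p$ at the origin is an exact subgradient of $g$, so there is no $\varepsilon$ to remove afterwards. One separation then produces the subgradients of $\bar f$ and of $p$ together. Conditions (i) and (ii) enter only through a single inclusion, (6) below. Neither the properness of the envelopes nor the nonemptiness of $\partial g(x)$ needs a separate study.

The ingredients are classical, and our contribution is their arrangement. The function $p$ is the lsc envelope of the directional derivative of $g$ (cf. [8, Section 23] and, under (i), [1, Proposition 7]). Inclusion (6) is a conic form of the line segment principle [8, Theorem 6.1], which is also used in [1, Proposition 4]. Proposition 1 is the nontrivial inclusion of (1) in normalized form. We prove it in full by combining two familiar devices: passing to the diagonal of $X\times X$, and separating an epigraph from a compact set below it.

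Section 2 fixes the notation and carries out the separation. Section 3 constructs $p$ and proves (2) in Theorem 3. The symmetric rule of [1, Theorem 15] follows from the same two steps in Theorem 4.

## 2. Notation and preliminary results

Throughout, $X$ is a real separated locally convex space, its dual $X^*$ carries the weak\* topology, and $\theta$ denotes the origin of either space. Functions take values in $\mathbb R\cup\{\pm\infty\}$, with $\infty+(-\infty)=\infty$. A function $h$ is convex (lsc) if its epigraph $\operatorname{epi}h\subset X\times\mathbb R$ is convex (closed). We write $\operatorname{dom}h:=\{h<+\infty\}$, and $\bar h$ is the function with epigraph $\operatorname{cl}(\operatorname{epi}h)$.

As in [1], $\operatorname{ri}A$ is the interior of $A$ relative to its affine hull $\operatorname{aff}A$ when this hull is closed, and is empty otherwise. For $\varepsilon\ge0$ and $h(x)\in\mathbb R$,
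$$\partial_\varepsilon h(x):=\{x^*\in X^*\mid \langle x^*,y-x\rangle\le h(y)-h(x)+\varepsilon\ \text{ for all }y\in X\}.$$
This set is closed. We put $\partial_\varepsilon h(x):=\emptyset$ if $h(x)\notin\mathbb R$, and $\partial h:=\partial_0h$.

An lsc convex function $h$ with $h(\theta)=0$ never takes the value $-\infty$. Indeed, $h(u)=-\infty$ would give $(\lambda u,-1)\in\operatorname{epi}h$ for all $\lambda\in\,]0,1]$, and hence $h(\theta)\le-1$.

The only theorem we quote is strict separation [9, Theorem 3.4(b)]: *if $E$ and $Q$ are disjoint nonempty convex subsets of a real locally convex space, with $E$ closed and $Q$ compact, then some continuous linear functional $\ell$ satisfies $\ell(e)<\ell(q)$ for all $e\in E$ and $q\in Q$.*

**Proposition 1.** *Let $\varphi,\psi$ be lsc convex functions on $X$ with $\varphi(\theta)=\psi(\theta)=0$ and $\varphi+\psi\ge0$. Then, for every $\varepsilon>0$,*
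$$\theta\in\operatorname{cl}\big(\partial_\varepsilon\varphi(\theta)+\partial_\varepsilon\psi(\theta)\big).$$

**Proof.** Fix $w_1,\dots,w_n\in X$ and let $P$ be the convex hull of $\{\pm w_1,\dots,\pm w_n\}$. In $X\times X\times\mathbb R$, consider the convex sets
$$E:=\{(u,v,r)\mid\varphi(u)+\psi(v)\le r\},\qquad Q:=\{(w,w,-\varepsilon)\mid w\in P\}.$$
The set $Q$ is compact. The set $E$ is closed, since $\varphi$ and $\psi$ are lsc and omit $-\infty$. They are disjoint because $\varphi+\psi\ge0$. Hence there are $a^*,b^*\in X^*$ and $\beta\in\mathbb R$ with
$$\langle a^*,u\rangle+\langle b^*,v\rangle-\beta r<\langle a^*+b^*,w\rangle+\beta\varepsilon\quad\text{for all }(u,v,r)\in E,\ w\in P.\tag{4}$$
Setting all the variables to zero gives $\beta>0$, so we may take $\beta=1$.

With $v=w=\theta$ and $r=\varphi(u)$, for $u\in\operatorname{dom}\varphi$, inequality (4) shows that $a^*\in\partial_\varepsilon\varphi(\theta)$. Symmetrically, $b^*\in\partial_\varepsilon\psi(\theta)$. With $(u,v,r)=(\theta,\theta,0)$ and $w=\pm w_i$, it gives
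$$|\langle a^*+b^*,w_i\rangle|<\varepsilon,\qquad i=1,\dots,n.$$
As the finite family $(w_i)$ varies, the sets $\{y^*\mid\max_i|\langle y^*,w_i\rangle|<\varepsilon\}$ form a base of neighborhoods of $\theta$ in $X^*$. The conclusion follows. $\square$

## 3. The sum rules

Borrowing a word from [1], we call $g$ *qualified at $x$ relative to $f$* if $g(x)\in\mathbb R$ and (i) or (ii) holds. The next lemma is the only place where this property is used.

**Lemma 2.** *Let $f,g$ be convex functions on $X$ with $f(\theta)=g(\theta)=0$ and $f+g\ge0$, and let $g$ be qualified at $\theta$ relative to $f$. Then there is an lsc convex function $p\le g$ such that*
$$p(\theta)=0,\qquad f+p\ge0,\qquad \partial_\varepsilon p(\theta)\subset\partial g(\theta)\ \text{ for all }\varepsilon>0.\tag{5}$$

**Proof.** Let $K:=\mathbb R_+\operatorname{epi}g$. Its closure $\overline K$ is a closed convex cone containing $(\theta,1)$. It is therefore the epigraph of an lsc, convex, positively homogeneous function $p\le g$.

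We first find a point $z_0\in\operatorname{epi}g\cap(\operatorname{dom}f\times\mathbb R)$ such that
$$\overline K+z_0\subset K.\tag{6}$$
Under (i), take $z_0:=(\theta,0)$. Under (ii), take $z_0:=(x_0,t_0)$ with $x_0\in\operatorname{dom}f\cap\operatorname{ri}(\operatorname{dom}g)$ and $t_0>g(x_0)$. By the continuity assumption, $K$ is a neighborhood of $z_0$ in the closed subspace $\operatorname{aff}(\operatorname{dom}g)\times\mathbb R$, which contains $\overline K$. So, given $z\in\overline K$, we can choose $k\in K$ close enough to $z$ that $z_0+z-k\in K$. Then $z+z_0\in k+K\subset K$.

Now put $F(u,t):=f(u)+t$. This convex function vanishes at the origin, is nonnegative on $\operatorname{epi}g$, and is finite at $z_0$. Let $z\in\overline K$ and $n\ge1$. By (6), $nz+z_0\in K$. Since $\operatorname{epi}g$ is convex and contains the origin, $s(nz+z_0)\in\operatorname{epi}g$ for some $s\in\,]0,1/(n+1)[$. Convexity gives
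$$0\le F(snz+sz_0)\le sn\,F(z)+s\,F(z_0).$$
Dividing by $sn$ and letting $n\to\infty$, we get $F\ge0$ on $\overline K=\operatorname{epi}p$; that is, $f+p\ge0$. In particular, $0\le p(\theta)\le g(\theta)=0$.

Finally, if $b^*\in\partial_\varepsilon p(\theta)$, then $n\langle b^*,u\rangle\le np(u)+\varepsilon$ for all $u\in X$ and $n\ge1$. Hence $\langle b^*,u\rangle\le p(u)\le g(u)$ for all $u$, and $b^*\in\partial g(\theta)$. $\square$

We can now prove the main result, which contains [1, Theorem 12].

**Theorem 3.** *Let $f,g:X\to\mathbb R\cup\{\pm\infty\}$ be convex functions with $\overline{f+g}\le\bar f+g$. Let $x\in X$ satisfy $g(x)\in\mathbb R$, and assume*

*either (i) $\mathbb R_+(\operatorname{epi}g-(x,g(x)))$ is closed,*

*or (ii) $\operatorname{dom}f\cap\operatorname{ri}(\operatorname{dom}g)\ne\emptyset$ and $g|_{\operatorname{aff}(\operatorname{dom}g)}$ is continuous on $\operatorname{ri}(\operatorname{dom}g)$.*

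*Then*
$$\partial(f+g)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(x)+\partial g(x)\big).$$

**Proof.** We may assume $f(x)\in\mathbb R$, since otherwise both sides are empty. Adding the defining inequalities shows that $\partial_\varepsilon f(x)+\partial g(x)$ lies in the closed set $\partial_\varepsilon(f+g)(x)$. Intersecting over $\varepsilon>0$ gives "$\supset$".

Conversely, let $x^*\in\partial(f+g)(x)$. Replace $f$ and $g$ by
$$u\mapsto f(x+u)-f(x)-\langle x^*,u\rangle\qquad\text{and}\qquad u\mapsto g(x+u)-g(x).$$
This preserves the hypotheses and reduces the problem to the case
$$x=\theta,\qquad x^*=\theta,\qquad f(\theta)=g(\theta)=0,\qquad f+g\ge0.\tag{7}$$
Then $\bar f+g\ge\overline{f+g}\ge0$, and so $0\le\bar f(\theta)\le f(\theta)=0$. Since $\bar f\le f$, it follows that $\partial_\varepsilon\bar f(\theta)\subset\partial_\varepsilon f(\theta)$ and $\operatorname{dom}f\subset\operatorname{dom}\bar f$.

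Thus Lemma 2 applies to $\bar f$ and $g$, and yields a function $p$. Proposition 1, applied to $\bar f$ and $p$, gives for every $\varepsilon>0$
$$\theta\in\operatorname{cl}\big(\partial_\varepsilon\bar f(\theta)+\partial_\varepsilon p(\theta)\big)\subset\operatorname{cl}\big(\partial_\varepsilon f(\theta)+\partial g(\theta)\big).\qquad\square$$

Lemma 2 does not require $f$ to be lsc, so it can be applied to each function in turn. This gives the symmetric rule, with no condition on the envelopes.

**Theorem 4.** *Let $f,g$ be convex functions on $X$, each qualified at $x$ relative to the other. Then*
$$\partial(f+g)(x)=\operatorname{cl}\big(\partial f(x)+\partial g(x)\big).\tag{8}$$

**Proof.** The inclusion "$\supset$" follows from the definitions. For the converse we reduce to (7) as before. The qualification of $f$ is preserved, because subtracting $x^*$ transforms its epigraph by a linear homeomorphism of $X\times\mathbb R$.

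Lemma 2 gives $p\le g$ satisfying (5). Since $\operatorname{dom}g\subset\operatorname{dom}p$, the function $f$ is qualified at $\theta$ relative to $p$. Applying the lemma again, we obtain an lsc convex $q$ with $q(\theta)=0$, $q+p\ge0$ and $\partial_1q(\theta)\subset\partial f(\theta)$. By Proposition 1,
$$\theta\in\operatorname{cl}\big(\partial_1q(\theta)+\partial_1p(\theta)\big)\subset\operatorname{cl}\big(\partial f(\theta)+\partial g(\theta)\big).\qquad\square$$

**Remark 1.** In each of the three cases of [1, Theorem 15], each function is qualified relative to the other, so Theorem 4 contains that result. Moreover, (8) implies (2), because the right-hand side of (2) lies between the two sides of (8). Hence the variants of (2) mentioned in [1, Remark 1], which use the conditions of [1, Proposition 10], also follow from Theorems 3 and 4.

## References

[1] R. Correa, A. Hantoute, M.A. López, Weaker conditions for subdifferential calculus of convex functions, J. Funct. Anal. 271 (2016) 1177–1212.

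[2] R. Correa, A. Hantoute, M.A. López, Fundamentals of Convex Analysis and Optimization: A Supremum Function Approach, Springer, Cham, 2023.

[3] R. Correa, A. Hantoute, P. Pérez-Aros, Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions, arXiv:1804.00621.

[4] S.P. Fitzpatrick, S. Simons, The conjugates, compositions and marginals of convex functions, J. Convex Anal. 8 (2001) 423–446.

[5] J.-B. Hiriart-Urruty, M. Moussaoui, A. Seeger, M. Volle, Subdifferential calculus without qualification conditions, using approximate subdifferentials: a survey, Nonlinear Anal. 24 (1995) 1727–1754.

[6] J.-B. Hiriart-Urruty, R.R. Phelps, Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993) 154–166.

[7] J.J. Moreau, Fonctionnelles Convexes, Séminaire sur les équations aux dérivées partielles, Collège de France, 1966.

[8] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.

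[9] W. Rudin, Functional Analysis, second edition, McGraw-Hill, New York, 1991.

[10] C. Zălinescu, Convex Analysis in General Vector Spaces, World Scientific, River Edge, NJ, 2002.
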